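# Multi-Objective Influence Maximization under Independent Cascades: The Exact Trade-off for Any Fixed Number of Groups, in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-Objective Influence Maximization asks for $k$ seeds that maximize the influence over one group of users, while every other group receives a prescribed fraction of its own optimal influence. Gershtein, Milo and Youngmann ruled out factors that dominate $(1-\frac1e,\dots,1-\frac1e)$, and left the other optimal factors open. We determine all optimal factors in the Independent Cascade model, for every fixed number of groups and all rational thresholds, assuming $NP\ne RP$. They bound an explicit convex region, which does not contain $(1-\frac1e,\dots,1-\frac1e)$. On feasible instances, one algorithm approaches every point of the region, under both the Independent Cascade and Linear Threshold models. For fixed accuracy and number of groups, it runs in nearly linear time regardless of $k$. Its guarantees hold in expectation for every $k$, and simultaneously with high probability once $k$ exceeds a constant.

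## 1 INTRODUCTION

A campaign on a social network begins with a few users, who pass its message on to others. *Influence Maximization* (IM) is the task of choosing these users so that the message spreads widely [11]. Many campaigns have several audiences, and seeds that serve one may do little for another. Gershtein, Milo and Youngmann [9] model this as *Multi-Objective IM*. The influence over a group $g_1$ is maximized, and each further group $g_i$ must receive a $t_i$-fraction of the influence it would get from a campaign devoted to it.

**Example 1.1.** A blood bank wants to reach as many potential donors as possible. It also needs donors of four rare blood types. For each type, it requires 15% of the reach that a dedicated campaign would have.

Write $c=1-\frac1e$. An algorithm is judged by a factor $\alpha$ for the objective and a factor $\beta_i$ for each constraint. The lower bound of [9] excludes factors that dominate $(c,\dots,c)$. That paper also gives two algorithms. MOIM is fast and keeps the constraints. RMOIM solves a linear program and relaxes them. Its authors ask whether MOIM is tight and which other factors are optimal. We answer both questions for the Independent Cascade (IC) model. Our contributions are as follows.

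**The approximation region.** For $m$ groups and arbitrary thresholds $t$, we define a convex region $\mathcal R(t)$ by dividing the budget among $2m-1$ kinds of seeds. When $\sum_i t_i\le1$, which includes the range studied in [9], it is described by one inequality (Section 3.2):

$$(1-\alpha)\prod_{i=2}^m\min\Big\{1,\frac{1-\beta_it_i}{1-c\,\alpha t_i}\Big\}\ \ge\ \frac1e .$$

**Approximation lower bound.** For fixed $m$ and rational $t$, no point outside $\mathcal R(t)$ is attainable in polynomial time under IC, even in expectation, unless $NP=RP$. In particular, $\alpha=c$ forces $\beta_i\le c^2\approx0.40$ for every constraint (Section 3.3).

**The MIX algorithm.** On feasible instances, MIX approaches every point of $\mathcal R(t)$, under both IC and the Linear Threshold (LT) model. For fixed $m$, accuracy and failure probability, it takes $O(N\log^2N)$ time on a network of size $N$. The guarantees hold in expectation for all $k$, and with high probability for $k$ above a constant (Section 4).

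The table compares the guarantees at the default thresholds of [9]. For RMOIM we use the bound of [9] with its parameters $\lambda_i=0$.

| Setting | Constraint factors | $\alpha$ in [9] | Optimal $\alpha$ under IC |
|---|---|---|---|
| $m=2$, $t_2=c/2$ | $1$ | 0.462 (MOIM) | 0.517… |
| $m=2$, $t_2=c/2$ | $c$ | 0.432 (RMOIM) | 0.594… |
| $m=5$, $t_i=c/4$ | $1$ | 0 (MOIM) | 0.370… |
| $m=5$, $t_i=c/4$ | $c$ | 0.232 (RMOIM) | 0.553… |

**Knowing the optima.** Both results extend to inputs that include exact or approximate values of the groups' optimal influences (Section 4.3).

Section 5 reviews related work and Section 6 concludes. Full proofs appear in the Appendix.

## 2 PRELIMINARIES

### 2.1 Influence Maximization

Let $G=(V,E)$ be a directed network with edge weights in $[0,1]$. Put $n=|V|$ and $N=n+|E|$, and let $1\le k\le n$. We use the live-edge form of the two models [11]. Under IC, each edge is live independently, with probability equal to its weight. Under LT, the weights entering a node sum to at most 1, and each node independently selects at most one live incoming edge with these probabilities. A seed set *covers* the nodes that it reaches along live edges.

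For nonempty groups $g_1,\dots,g_m\subseteq V$, let $f_j(S)$ be the expected fraction of $g_j$ covered by $S$. This function is monotone and submodular. Let

$$P_j=\max_{|S|\le k}f_j(S).$$

Seeds cover themselves, so $P_j\ge k/n$.

A *reverse reachability* (RR) set for $g_j$ is the set $R$ of nodes that reach a uniformly random member of $g_j$ in a random live-edge graph. It satisfies $\Pr[R\cap S\neq\emptyset]=f_j(S)$ [4]. Running times count arithmetic operations and elementary random draws at unit cost.

### 2.2 Existing results

**Fact 2.1 (Greedy [14]).** Let $h$ be nonnegative, monotone and submodular. Then $\ell$ greedy steps give a set of value at least $(1-e^{-\ell/k})\max_{|S|\le k}h(S)$. For an explicit unweighted coverage function, they take linear time in total.

**Fact 2.2 (Mirror ascent [2]).** Let $\psi$ be concave on the probability distributions over $V$. Suppose an oracle returns its value and a supergradient with entries in $[0,K]$. Then $O(1+K^2\eta^{-2}\log n)$ oracle calls, with $O(n)$ further time each, maximize $\psi$ up to an additive error $\eta$.

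**Fact 2.3 (Concentration).** The average of $\theta$ independent Bernoulli variables of mean $p$ deviates from $p$ by at least $x$ with probability at most $2\exp(-\theta x^2/(2p+x))$. If changing one of $\ell$ independent variables changes a function by at most $d$, then the function falls at least $x$ below its mean with probability at most $\exp(-2x^2/(\ell d^2))$ [13].

**Fact 2.4 (Feige [8], in the form of [7, Proposition 3.2]).** For every $\eta\in(0,1/e)$, there is a polynomial-time map from Boolean formulas to triples $(U,\mathcal A,k)$, where $\mathcal A$ is a family of subsets of $U$, each of size $|U|/k$, such that:

- if the formula is satisfiable, some $k$ sets cover $U$;
- otherwise, for every $\ell$, any $\ell$ sets cover at most a $1-e^{-\ell/k}+\eta$ fraction of $U$.

The statement in [7] has $\ell\le Mk$ for an arbitrary constant $M$. With $M=\ln(1/\eta)$, the bound for larger $\ell$ is trivial.

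## 3 PROBLEM FORMULATION

### 3.1 Multi-Objective IM

Fix $m\ge2$ and thresholds $t_2,\dots,t_m\in(0,1]$. Throughout, $i$ ranges over the constrained groups $2,\dots,m$, and $j$ ranges over all groups.

A set $S$ is *feasible* if $|S|\le k$ and $f_i(S)\ge t_iP_i$ for all $i$. An instance is feasible if it has such a set. In that case, $O^*$ denotes a feasible set maximizing $f_1$. By monotonicity, we may take all optimal sets to have exactly $k$ nodes.

**Definition 3.1.** An algorithm is an *$(\alpha,\beta)$-approximation in expectation*, where $\beta=(\beta_2,\dots,\beta_m)$, if on every feasible instance it returns a set $S$ of at most $k$ seeds with

$$\mathbb E f_1(S)\ge\alpha f_1(O^*)\qquad\text{and}\qquad \mathbb E f_i(S)\ge\beta_it_iP_i\quad\text{for all }i.$$

### 3.2 The approximation region

An efficient algorithm knows $P_i$ only up to a factor $c$. It can impose weakened constraints, at levels of at least $ct_iP_i$, and be sure that $O^*$ meets them. This suggests two uses for a seed.

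A *shared* seed of type $j$ comes from a solution that is best for $g_j$ under all the weakened constraints. A *private* seed of type $i$ comes from a solution that is best for $g_i$ with no constraints. Relative to $P_i$, group $g_i$ gets value 1 from its private solution, at least $t_i$ from its own shared solution, and at least $ct_i$ from every other shared solution.

**Definition 3.2.** A *plan* is a nonnegative vector $\sigma=(r_1,\dots,r_m,s_2,\dots,s_m)$ with sum at most 1. It lists the budget shares of the shared and private types. With $r=\sum_jr_j$, let

$$\Gamma_1(\sigma)=1-e^{-r_1},\qquad 
\Gamma_i(\sigma)=1-e^{-s_i}\big(1-t_i+(1-c)\,t_i\,e^{-r_i}+c\,t_i\,e^{-r}\big).$$

The region $\mathcal R(t)$ consists of all $(\alpha,\beta)\ge0$ for which some plan satisfies $\alpha\le\Gamma_1(\sigma)$ and $\beta_it_i\le\Gamma_i(\sigma)$ for all $i$.

Each $\Gamma_j$ is concave and nondecreasing, so $\mathcal R(t)$ is compact and convex.

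**Proposition 3.3.**

(a) $(c,\beta)\in\mathcal R(t)$ if and only if $0\le\beta_i\le c^2$ for all $i$.

(b) Suppose $\sum_it_i\le1$, $0\le\alpha<1$ and $0\le\beta_it_i<1$ for all $i$. Then $(\alpha,\beta)\in\mathcal R(t)$ if and only if

$$Q(\alpha,\beta):=(1-\alpha)\prod_i\min\Big\{1,\frac{1-\beta_it_i}{1-c\,\alpha t_i}\Big\}\ge\frac1e .$$

Moreover, $Q$ is strictly decreasing in $\alpha$.

(c) The region contains a point $(\alpha,1,\dots,1)$ if and only if $\prod_i(1-t_i)\ge1/e$. The largest such $\alpha$ is then the unique root $\alpha^*\in[0,1)$ of

$$(1-\alpha)\prod_i\frac{1-t_i}{1-c\,\alpha t_i}=\frac1e .$$

The proof of (b) shows that the shared types $2,\dots,m$ are unnecessary when $\sum_it_i\le1$. This includes all instances with two groups. With three groups, these types can be essential.

**Example 3.4.** Let $m=3$ and $t_2=t_3=1$. The plan $r_1=0.62$, $r_2=r_3=0.19$ makes all three $\Gamma_j$ exceed $0.46$. In a plan with $r_2=r_3=0$, some $s_i$ is at most $(1-r_1)/2$. The AM–GM inequality then gives $\Gamma_i\le1-2\sqrt{c(1-c)/e}<0.42$.

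### 3.3 Approximation lower bound

**Theorem 3.5.** *Fix $m\ge2$, rational thresholds $t_i\in(0,1]$, and a nonnegative $(\alpha,\beta)\notin\mathcal R(t)$. Unless $NP=RP$, Multi-Objective IM under IC has no polynomial-time $(\alpha,\beta)$-approximation in expectation. This holds even for disjoint groups, two-layer networks with all weights 1, and $k$ larger than any given constant.*

Since $\mathcal R(t)$ is closed, the theorem also excludes algorithms that achieve $(\alpha,\beta)$ up to an arbitrarily small constant error and failure probability, as in [9]. Together with Proposition 3.3(a), it strengthens Theorem 3.5 of [9] and its multi-group version under IC. Like the reduction in [9], ours gives a node many incoming edges of weight 1, so it does not apply to LT.

The reduction builds one network from $m$ formulas. If only the $j$-th formula is satisfiable, the algorithm must give $g_j$ a large cover. It cannot do so for all $j$ at once without exposing a satisfiable formula. The group it neglects therefore identifies a formula that is safe to discard, and repeated discarding decides SAT.

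## 4 ALGORITHM

**Theorem 4.1.** *Given a feasible instance under IC or LT, a plan $\sigma$, and $\varepsilon,\delta\in(0,\frac12)$, MIX runs in time $\mathrm{poly}(m/\varepsilon)\cdot N\log^2(N/\delta)$ and returns a set $S$ of at most $k$ seeds. Consider the bounds*

$$f_1(S)\ge(\Gamma_1(\sigma)-\varepsilon)f_1(O^*),\qquad f_i(S)\ge(\Gamma_i(\sigma)-\varepsilon)P_i\quad\text{for all }i.$$

*(a) For every $k$, each bound holds in expectation.*

*(b) There is $k_0=O(m^2\varepsilon^{-6}\log m)$ such that for $k\ge k_0$, MIX with repeated rounding satisfies all the bounds simultaneously with probability at least $1-\delta$.*

Here $m$ and $t$ may be part of the input. For constraints that must be met exactly, we obtain the following.

**Corollary 4.2.** *Fix $m$ and rational thresholds with $\prod_i(1-t_i)>1/e$, and fix $0\le\alpha<\alpha^*$. On feasible instances with $k$ above a constant, MIX finds a feasible set with $f_1(S)\ge\alpha f_1(O^*)$, with probability at least $1-\delta$, in $O(N\log^2(N/\delta))$ time. Under IC, no factor above $\alpha^*$ is attainable in this sense in polynomial time, unless $NP=RP$.*

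We describe MIX with error $14\varepsilon$, for $\varepsilon\le1/100$. Rescaling $\varepsilon$ gives the theorem. Set

$$\eta=\varepsilon^2,\qquad b=\lfloor\varepsilon k/m\rfloor,\qquad D=6m/\varepsilon .$$

### 4.1 Sampling

The cost of ordinary RR sampling grows with $k$. We avoid this with the method of Zhang [22]: reserve a few random seeds, and stop each reverse search when it meets one. The next lemma adapts his method to groups.

**Lemma 4.3.** *In time $\mathrm{poly}(m/\varepsilon)N\log^2(N/\delta)$, one can compute for each $j$ a set $B_j$ of at most $b$ nodes and a nonempty list of samples. Each sample is either marked or an explicit RR set, and the lists have total size $\mathrm{poly}(m/\varepsilon)N\log(N/\delta)$. Let $h_j(S)$ be the fraction of the samples of $g_j$ that are marked or meet $S$. With probability at least $1-\delta$,*

$$|h_j(S)-f_j(S\cup B_j)|\le\eta P_j\qquad\text{for all }j\text{ and all }|S|\le k.\tag{1}$$

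### 4.2 The MIX algorithm

MIX first sets aside a small set $H$ of nodes with large marginal gains. Call a sample *settled* if it is marked or meets $H$. For a distribution $p$ over $V$, give a settled sample the score 1, and give an unsettled sample $R$ the score $\min\{1,k\,p(R)\}$. Let $F_j(p)$ be the average score of the samples of $g_j$. This is the usual concave relaxation of coverage.

**Algorithm 1: MIX.**

1. Compute the sets $B_j$ and the samples of Lemma 4.3.
2. For each $j$, run $k-b$ greedy steps on $h_j$. Let $L_j$ be the value reached.
3. Start with $H=\emptyset$ and scan $V$ once. Add $v$ to $H$ if $h_j(H\cup\{v\})-h_j(H)>6L_j/(b+1)$ for some $j$. If $|H|>mb$, return $\emptyset$.
4. For each $j$, use mirror ascent with additive error $\eta$ to find a distribution $q^j$ maximizing $F_j/L_j$, and a distribution $p^j$ maximizing
$$\psi_j(p)=\min\Big\{2,\frac{F_j(p)}{L_j}\Big\}-\frac3\varepsilon\sum_i\max\Big\{0,\ t_i-2\eta-\frac{F_i(p)}{L_i}\Big\}.$$
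5. Increase $\sigma$ until its entries sum to 1. Put $\bar p=\sum_jr_jp^j+\sum_is_iq^i$ and $p=\varepsilon q^1+(1-\varepsilon)\bar p$.
6. Let $X$ consist of $\ell=k-2mb$ independent draws from $p$. Return $S=X\cup H\cup\bigcup_jB_j$.

For *repeated rounding*, compute $M_j=\mathbb E_X h_j(X\cup H)$ from the samples. Draw $X$ up to $\lceil\log_2(1/\delta)\rceil$ times, stopping when $h_j(X\cup H)\ge M_j-\eta L_j/2$ for all $j$.

Step 3 bounds the supergradients, so that Step 4 needs few passes over the samples. It also makes the rounding concentrate. Steps 1–4 do not depend on $\sigma$, so one computation serves the whole region.

The analysis rests on the following inequality. It holds for every ordering of the components of $\bar p$, so each group can count first the components that it values most.

**Lemma 4.4.** *If $w_1,\dots,w_d\ge0$ and $z_1,\dots,z_d\in[0,1]$, then*

$$1-e^{-\sum_aw_az_a}\ \ge\ \sum_a e^{-(w_1+\dots+w_{a-1})}(1-e^{-w_a})\,z_a .$$

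### 4.3 Extensions

Suppose the input includes estimates $\tilde P_i$ that are promised to satisfy $\kappa_iP_i\le\tilde P_i\le P_i$, for fixed $\kappa_i\in[c,1]$.

**Theorem 4.5.** *With such estimates, Theorems 3.5 and 4.1 hold under their respective assumptions, with $c$ replaced by $\kappa_i$ in the definition of $\Gamma_i$.*

Taking $\kappa_i=1$ and $r_1=1$ gives the point $(c,\dots,c)$, which Theorem 4.4 of [9] and its multi-group version attain when the optima are known. Under IC, and assuming $NP\ne RP$, that point is lost as soon as one $\kappa_i$ is below 1.

## 5 RELATED WORK

Kempe, Kleinberg and Tardos [11] formulated IM, and Borgs et al. [4] introduced RR sampling. Seddighin [17] and Zhang [22] recently removed the factor $k$ from the running time for a single objective. Our sampler is Zhang's, whose stopping rule builds on the sentinel sets of Guo et al. [10].

The closest work is [9]. Estimating the optima greedily and independently rounding a coverage relaxation both appear in its RMOIM algorithm. MIX uses lower estimates, which keep $O^*$ admissible, and mixes several fractional solutions. Ohsaka and Matsuoka [16] give a constant-factor approximation for the analogous problem with two general submodular functions. Wang et al. [21] study the related balance between average and worst-group utility.

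With explicit targets in place of fractions of unknown optima, one obtains the robust selection problem of Krause et al. [12]. A factor of $c-\varepsilon$ is known when the number of objectives is constant or small relative to $k$ [5, 19, 20]. Applied with greedy estimates, these results approach the single point $(c,c^2,\dots,c^2)$ of our region. Setting aside nodes with large gains follows Udwani [20]. Karimi et al. [6] earlier applied first-order methods to the concave coverage relaxation.

The discarding argument in our lower bound comes from the study of P-selective and membership-comparable sets [1, 3, 15, 18].

## 6 CONCLUSION AND FUTURE WORK

Assuming $NP\ne RP$, we have determined the approximation region of Multi-Objective IM under IC, for every fixed number of groups and all rational thresholds. Every point of it can be approached in nearly linear time, in expectation for all budgets and with high probability for large ones. We have not proved a matching lower bound under LT. The dependence of MIX on $m/\varepsilon$ is a large polynomial, and we have not tested it experimentally. Reducing this dependence is a natural next step.

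## APPENDIX A: MISSING PROOFS

### A.1 Proofs of Section 3.2

**Proof of Proposition 3.3.** (a) The condition $\Gamma_1\ge c$ forces $r_1=1$. All other shares then vanish, and $\Gamma_i=c^2t_i$.

(b) Given a plan, let $w=\sum_{i\ge2}r_i$. Set each $r_i$ with $i\ge2$ to zero, and add $t_iw$ to $s_i$. The result is a plan because $\sum_it_i\le1$. We show that no $\Gamma_i$ decreases.

Put $u=(1-c)t_i+ct_ie^{-r_1}$ and $\pi=u/(1-t_i+u)$. Since $u\le t_i$, we have $\pi\le t_i$. For the original plan, convexity of the exponential gives

$$1-\Gamma_i\ \ge\ e^{-s_i}(1-t_i+ue^{-w})\ \ge\ e^{-s_i}(1-t_i+u)\,e^{-\pi w}\ \ge\ e^{-s_i-t_iw}(1-t_i+u).$$

The last expression is $1-\Gamma_i$ for the new plan.

We may therefore assume $r_i=0$ for $i\ge2$. Writing $a=\Gamma_1$, we have $\Gamma_i=1-e^{-s_i}(1-c\,a\,t_i)$. The least total share that gives $\Gamma_1=a$ and $\Gamma_i\ge\beta_it_i$ for all $i$ is thus $-\ln Q(a,\beta)$. Hence $(\alpha,\beta)\in\mathcal R(t)$ exactly when $Q(a,\beta)\ge1/e$ for some $a\in[\alpha,1)$. The one-sided derivatives of $\ln Q$ in $a$ are at most

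$$-\frac1{1-a}+\sum_i\frac{ct_i}{1-c\,a\,t_i}\ \le\ \frac{c-1}{1-a}\ <\ 0 .$$

So $Q$ is strictly decreasing, and $a=\alpha$ is the best choice.

(c) If $\prod_i(1-t_i)\ge1/e$, the plan with $s_i=-\ln(1-t_i)$ and $r=0$ has $\Gamma_i=t_i$.

Conversely, suppose $\Gamma_i\ge t_i$ for all $i$. Then $t_i<1$, since $\Gamma_i<1$. As $r_i\le r$, we have $e^{-s_i}(1-t_i+t_ie^{-r})\le1-t_i$. By concavity of the logarithm,

$$s_i\ \ge\ \ln\Big(1+e^{-r}\frac{t_i}{1-t_i}\Big)\ \ge\ e^{-r}\ln\frac1{1-t_i}.$$

Summing, and using $\sum_is_i\le1-r\le e^{-r}$, gives $\prod_i(1-t_i)\ge1/e$. This condition implies $\sum_it_i\le1$, so (b) identifies $\alpha^*$. ∎

### A.2 Proofs of Section 3.3

**Proof of Theorem 3.5.** Put $y_1=\alpha$ and $y_i=\beta_it_i$. The continuous function $\max_j(y_j-\Gamma_j(\sigma))$ is positive on the compact set of plans. It is therefore at least some $\gamma>0$. By slightly decreasing the positive $y_j$ and $\gamma$, we may take them rational. Fix $\eta>0$ with $9m\eta\le\min\{\gamma,1\}/3$, and fix a rational $\mu\in[c+6m\eta,\ c+7m\eta]$. Note that $\mu<1$.

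*The network.* Apply Fact 2.4 to formulas $\Phi_1,\dots,\Phi_m$. Taking $d$ disjoint copies of a coverage instance and multiplying its budget by $d$ preserves the properties in that fact, because $1-e^{-x}$ is concave. We may thus assume that the $m$ instances have a common budget $k$, larger than any given constant.

There are $2m-1$ types. Shared type $j$ uses the instance of $\Phi_j$, and private type $i$ uses the instance of $\Phi_i$. Write $(U_a,\mathcal A_a)$ for the instance of type $a$, and let $\Omega=\prod_aU_a$. Create a *set node* $(a,A)$ for every type $a$ and every $A\in\mathcal A_a$. Set nodes belong to no group.

Each group consists of its own disjoint copies of $\Omega$, and each copy *hears* certain types. If a copy hears type $a$, then $(a,A)$ has an edge of weight 1 to every point $\omega$ of the copy with $\omega_a\in A$.

Group $g_1$ is a single copy, which hears shared type 1. Group $g_i$ has a constant number of copies, in the following rational proportions.

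| Layer | Fraction of $g_i$ | Types heard |
|---|---|---|
| inner | $\mu t_i$ | private type $i$ and all shared types |
| middle | $(1-\mu)t_i$ | private type $i$ and shared type $i$ |
| outer | $1-t_i$ | private type $i$ |

The network has polynomial size, since $m$ is fixed.

Assume for now that every element of every $U_a$ lies in some set. A seed inside a group can then be replaced by an in-neighbor without reducing any $f_j$. We always make this replacement, so all seeds are set nodes.

For a seed set, let $\sigma_ak$ be its number of seeds of type $a$, so that $\sigma$ is a plan. Let $x_a$ be the fraction of $U_a$ that these seeds cover. The set sizes give $x_a\le\sigma_a$. The uncovered fraction of a copy is the product of $1-x_a$ over the types it hears.

Call the seed set *revealing* if $x_a>1-e^{-\sigma_a}+\eta$ for some $a$. Such a set proves that one of the formulas is satisfiable. If no type in a collection $T$ satisfies this inequality, then

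$$\prod_{a\in T}(1-x_a)\ \ge\ \exp\Big(-\sum_{a\in T}\sigma_a\Big)-2m\eta. \tag{2}$$

Apply (2) to each layer and use $\mu-c\le7m\eta$. Every non-revealing seed set then satisfies

$$f_j\ \le\ \Gamma_j(\sigma)+9m\eta\ \le\ \Gamma_j(\sigma)+\gamma/3\qquad\text{for all }j. \tag{3}$$

**Claim A.1.** *If $\Phi_j$ is the only satisfiable formula, then the instance is feasible, and an $(\alpha,\beta)$-approximation has $\mathbb Ef_j(S)\ge y_j$.*

*Proof.* We first show that $P_i\le\mu$ for every constrained group $i\ne j$. Take any seed set, and let $s$ be its share of shared type $j$. Let $\Pi$ be the product of $1-x_a$ over all other types heard in $g_i$. Shared type $j$ is heard only in the inner layer of $g_i$, so

$$1-f_i\ge\Pi\,(1-\mu s).$$

The types in $\Pi$ come from unsatisfiable formulas and have total share at most $1-s$. Hence $\Pi\ge e^{s-1}-2m\eta$ by (2). Also $\Pi\ge s$, because $x_a\le\sigma_a$.

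If $s\ge2/3$, then $\mu>3/5$ gives

$$s(1-\mu s)-(1-\mu)=(1-s)\big(\mu(1+s)-1\big)\ge0 .$$

If $s\le2/3$, we use $1-cs\ge e^{-s}$, which holds on $[0,1]$ by convexity. Since $2m\eta\le(\mu-c)/3$,

$$\Pi(1-\mu s)\ \ge\ e^{s-1}(1-cs)-(\mu-c)s-2m\eta\ \ge\ \frac1e-(\mu-c)\ =\ 1-\mu .$$

In both cases $f_i\le\mu$.

Now let $O$ consist of $k$ nodes of shared type $j$ whose sets cover their universe. For each constrained $i\neq j$, we have $f_i(O)=\mu t_i\ge t_iP_i$. If $j=1$, then $O$ is feasible and $f_1(O^*)=1$. If $j\ge2$, then $f_j(O)=t_j$, so $O$ is again feasible, and private type $j$ shows that $P_j=1$. In either case, Definition 3.1 gives $\mathbb Ef_j(S)\ge y_j$. ∎

*Discarding a formula.* Suppose a polynomial-time $(\alpha,\beta)$-approximation exists. Given $m$ formulas, we either prove that one is satisfiable or discard one.

If some universe has an element in no set, its formula is unsatisfiable and we discard it. Otherwise, run the algorithm $\tau$ times on the network. Stop each run at its time bound, and treat an invalid output as $\emptyset$. Let $\bar f_j$ be the average of $f_j$ over the outputs, which can be computed exactly.

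If $\bar f_j<y_j-\gamma/2$ for some $j$, discard one such $\Phi_j$. By Claim A.1 and Fact 2.3, the probability of discarding the only satisfiable formula is at most $e^{-\tau\gamma^2/2}$.

If there is no such $j$, then some output is revealing, and hence one of the formulas is satisfiable. Indeed, suppose no output is revealing, and let $\bar\sigma$ be the average plan. By (3) and concavity, $\bar f_j\le\Gamma_j(\bar\sigma)+\gamma/3$ for all $j$. For some $j$, the right side is at most $y_j-2\gamma/3$, a contradiction.

*Deciding SAT.* Given a formula with $\nu$ variables, maintain a list of at most $m-1$ restrictions of it, starting with the formula itself. For each variable in turn, replace every entry by its two restrictions on that variable. While the list has at least $m$ entries, apply the procedure above to $m$ of them. Accept if it ever proves satisfiability, or if an entry evaluates to true at the end.

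An unsatisfiable formula is never accepted. A satisfiable one is rejected only if some call discards the only satisfiable formula among its $m$ inputs. There are at most $m\nu$ calls, so $\tau=O(\gamma^{-2}\log(m\nu))$ makes this probability at most $1/3$. Thus $NP=RP$. ∎

### A.3 Proofs of Section 4.1

**Proof of Lemma 4.3.** Fix $j$ and write $P=P_j$. Give node $v$ the cost $w(v)=1+d_{in}(v)$. These costs sum to $N$.

A *trial* first draws $v_1,\dots,v_b$ independently from the distribution $w/N$, and sets $B=\{v_1,\dots,v_b\}$. It then generates RR sets for $g_j$ by reverse breadth-first search. When the next node to be expanded lies in $B$, the search stops and the sample is marked. Under either model, expanding $v$ takes $O(w(v))$ time. We charge a search 1 plus the costs of its expanded nodes.

*Cost of a search.* Fix the root and the live edges. This fixes the full RR set $R$ and its search order, independently of $B$. Draw one more node $v_{b+1}$ from $w/N$. For $a\le b+1$, let $Z_a$ be the event that $v_a\in R$ and that $v_a$ strictly precedes every other draw lying in $R$.

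The expected cost of the expanded nodes is $N\Pr[Z_{b+1}]$. The events $Z_a$ are disjoint and equally likely. Each implies that $R$ meets $\{v_1,\dots,v_{b+1}\}$. Averaged over $R$, this has probability at most $P$, because $b+1\le k$. So the expected charge of a search is at most

$$1+\frac{NP}{b+1}\le\frac{2NP}{b+1},$$

where we used $NP\ge k$.

*Number of samples.* Set

$$\rho=\Big\lceil\log_2\frac{2m}\delta\Big\rceil,\qquad \Lambda=k\ln(n+1)+\ln\frac{40mn\rho}{\eta^2\delta},\qquad W=\frac{24\Lambda N}{\eta^2(b+1)} .$$

Run $\rho$ independent trials, each until its charge reaches $W$. Keep the set $B$ and the completed samples of the trial that completes the most. Since $W>N+1$, this list is nonempty.

Let $\theta^*=\lceil5\Lambda/(\eta^2P)\rceil\le6\Lambda/(\eta^2P)$. The first $\theta^*$ searches of a trial have expected charge at most $W/2$. By Markov's inequality, some trial completes $\theta^*$ samples, except with probability $2^{-\rho}\le\delta/(2m)$.

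*Accuracy.* View the samples of a trial as a prefix of an infinite sequence. Fix $B$ and a set $S$ with $|S|\le k$. The indicators that the samples are marked or meet $S$ are independent, with mean $f_j(S\cup B)\le2P$. By Fact 2.3, the probability that some prefix of length at least $\theta^*$ has error above $\eta P$ is at most

$$\sum_{\theta\ge\theta^*}2e^{-\theta\eta^2P/5}\ \le\ \frac{20}{\eta^2P}e^{-\Lambda}\ \le\ \frac{20n}{\eta^2}e^{-\Lambda}.$$

A union bound over the $\rho$ trials and the at most $(n+1)^k$ sets gives $\delta/(2m)$. Summing both failure probabilities over the groups proves (1).

Finally, $b+1\ge\varepsilon k/m$ gives $W=\mathrm{poly}(m/\varepsilon)N\log(N/\delta)$. The total size is $O(mW)$ and the total time is $O(m\rho W)$. ∎

### A.4 Proofs of Section 4.2

**Proof of Lemma 4.4.** The left side telescopes to

$$\sum_a e^{-\sum_{a'<a}w_{a'}z_{a'}}\,(1-e^{-w_az_a}).$$

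Use $z_{a'}\le1$ in the first factor. In the second, concavity gives $1-e^{-w_az_a}\ge z_a(1-e^{-w_a})$. ∎

**Proof of Theorem 4.1.** Increasing $\sigma$ does not decrease any $\Gamma_j$, so assume that its entries sum to 1. We first condition on (1).

*Step 2.* The greedy set together with $B_j$ has at most $k$ nodes, so $L_j\le(1+\eta)P_j$. By Fact 2.1,

$$L_j\ \ge\ (1-e^{-(1-\varepsilon)})(1-\eta)P_j\ \ge\ c(1-\varepsilon)(1-\eta)P_j\ \ge\ (c-\varepsilon)P_j. \tag{4}$$

In particular, $P_j/2\le L_j\le2P_j$.

*Step 3.* Charge each node added to $H$ to a group that caused its addition. Suppose $j$ is the first group to be charged $b+1$ times. At that moment $|H|\le mb+1\le k$ and $h_j(H)>6L_j\ge3P_j$. But (1) gives $h_j(H)\le(2+\eta)P_j$, a contradiction. Hence $|H|\le mb$. The output has at most $k$ nodes, and $\ell\ge(1-2\varepsilon)k$.

By submodularity, after the scan every node $v$ satisfies

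$$h_j(H\cup\{v\})-h_j(H)\ \le\ \frac{6L_j}{b+1}\ \le\ \frac{DL_j}k\qquad\text{for all }j. \tag{5}$$

*Step 4.* Let $u_O$ be the uniform distribution on a set $O$ of $k$ nodes. Then

$$F_j(u_O)=h_j(O\cup H)\ge h_j(O)\ge f_j(O)-\eta P_j .$$

Taking $O$ optimal for $g_j$ gives

$$F_j(q^j)\ge(1-3\eta)P_j. \tag{6}$$

Taking $O=O^*$ and using $L_i\le(1+\eta)P_i$ gives $F_i(u_{O^*})/L_i\ge t_i-2\eta$. So $u_{O^*}$ pays no penalty in $\psi_j$. As $f_j(O^*)\le2L_j$,

$$\psi_j(p^j)\ \ge\ \max\Big\{0,\frac{f_j(O^*)-\eta P_j}{L_j}\Big\}-\eta .$$

Since $\psi_j\le F_j/L_j$, it follows that

$$F_j(p^j)\ge f_j(O^*)-3\eta P_j. \tag{7}$$

It also follows that the penalty of $p^j$ is at most $2+\eta\le3$. Thus $F_i(p^j)\ge(t_i-2\varepsilon)L_i$ for every $i$. By (4) and $F_i\ge0$,

$$F_i(p^j)\ge(ct_i-3\varepsilon)P_i\qquad\text{for all }i,j. \tag{8}$$

*Steps 5 and 6.* The set $X$ meets an unsettled sample $R$ with probability

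$$1-(1-p(R))^\ell\ \ge\ 1-e^{-(1-3\varepsilon)k\bar p(R)}\ \ge\ (1-3\varepsilon)\big(1-e^{-k\bar p(R)}\big).$$

List the components of $\bar p$ in any order as $\pi^1,\pi^2,\dots$, with weights $w_1,w_2,\dots$. If $z_a$ is the score of $R$ under $\pi^a$, then $k\bar p(R)\ge\sum_aw_az_a$. Settled samples count with probability 1. Applying Lemma 4.4 and averaging over the samples gives

$$M_j\ \ge\ (1-3\varepsilon)\sum_ae^{-(w_1+\dots+w_{a-1})}(1-e^{-w_a})\,F_j(\pi^a). \tag{9}$$

The coefficients in this sum add up to at most 1.

For a constrained group $i$, list $q^i$ first, then $p^i$, then the other $p^j$, and then the rest. The first three blocks have total coefficients

$$1-e^{-s_i},\qquad e^{-s_i}(1-e^{-r_i}),\qquad e^{-s_i}(e^{-r_i}-e^{-r}).$$

By (6), (7) and (8), their values of $F_i/P_i$ are at least $1-3\varepsilon$, $t_i-3\varepsilon$ and $ct_i-3\varepsilon$. Multiplying the three coefficients by $1$, $t_i$ and $ct_i$ and adding gives exactly $\Gamma_i$. Therefore $M_i\ge(\Gamma_i-6\varepsilon)P_i$, and

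$$M_i-2\eta P_i\ge(\Gamma_i-7\varepsilon)P_i. \tag{10}$$

For the objective, list $p^1$ first. By (7) and (9),

$$M_1-2\eta P_1\ge(\Gamma_1-3\varepsilon)f_1(O^*)-5\varepsilon^2P_1 .$$

The component $\varepsilon q^1$ of $p$ gives a second bound. We have $\ell p(R)\ge(1-2\varepsilon)\varepsilon kq^1(R)$, so (6) and Lemma 4.4 with one term yield

$$M_1-2\eta P_1\ \ge\ \big(1-e^{-(1-2\varepsilon)\varepsilon}\big)(1-3\eta)P_1-2\eta P_1\ \ge\ \varepsilon P_1/2 .$$

Use the first bound if $f_1(O^*)\ge\varepsilon P_1/2$, and the second otherwise. In both cases,

$$M_1-2\eta P_1\ge(\Gamma_1-13\varepsilon)f_1(O^*). \tag{11}$$

*Part (a).* By (1), $f_j(S)\ge h_j(X\cup H)-\eta P_j$. Thus $\mathbb E_Xf_j(S)\ge M_j-\eta P_j$, and (10) and (11) apply. Run Lemma 4.3 with failure probability at most $\varepsilon$. Removing the conditioning on (1) then raises the error from $13\varepsilon$ to at most $14\varepsilon$.

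*Part (b).* By (5) and submodularity, changing one draw changes $h_j(X\cup H)$ by at most $DL_j/k$. Fact 2.3 gives

$$\Pr\big[h_j(X\cup H)<M_j-\eta L_j/2\big]\ \le\ \exp\Big(-\frac{\eta^2k}{2D^2}\Big).$$

This is at most $1/(2m)$ when $k\ge72m^2\varepsilon^{-6}\ln(2m)$. Each attempt then passes the test with probability at least $1/2$. An attempt that passes has $f_j(S)\ge M_j-2\eta P_j$ for all $j$, so (10) and (11) apply. The total failure probability is at most $2\delta$, and we rescale $\delta$.

*Running time.* A supergradient of $F_j$ at $p$ has, in coordinate $v$, the value $k$ times the fraction of samples $R$ that are unsettled, contain $v$, and have $kp(R)<1$. By (5), which does not depend on (1), this value lies in $[0,DL_j]$. The functions of Step 4 are therefore concave, with supergradient entries in $[0,D(1+3m/\varepsilon)]$.

By Fact 2.2, Step 4 needs $\mathrm{poly}(m/\varepsilon)\log(2n)$ oracle calls. Each takes $O(mn)$ time plus one pass over the samples. Steps 2 and 3, and each rounding attempt, fit within the same bound up to a factor $\mathrm{poly}(m)$ and the $O(k\log n)$ cost of the draws. The $M_j$ are computed in one pass, with $O(\log k)$ further operations per sample. Lemma 4.3 now gives the stated time. ∎

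**Proof of Corollary 4.2.** By Proposition 3.3, $Q(\alpha,1,\dots,1)>1/e$. By continuity, there is a constant $\varepsilon>0$ such that $\mathcal R(t)$ contains the point with objective factor $\alpha+\varepsilon$ and constraint factors $1+\varepsilon/t_i$. Apply Theorem 4.1(b) to a plan for this point. The lower bound follows from Theorem 3.5 and Proposition 3.3(c). ∎

### A.5 Proofs of Section 4.3

**Proof of Theorem 4.5.** For the algorithm, set $L_i=\tilde P_i$ in Step 2. Then $P_i/2\le\kappa_iP_i\le L_i\le P_i$. Inequality (8) holds with $\kappa_i$ in place of $c$, and the rest of the proof is unchanged.

For the lower bound, choose $\gamma$ and $\eta$ as before, using the new functions $\Gamma_i$. In group $g_i$, replace $\mu$ by a rational $\mu_i$ with

$$\max\{\kappa_i,\ c+6m\eta\}\le\mu_i\le\min\{1,\ \kappa_i+7m\eta\}.$$

For each $i$, add an *auxiliary type*, built from $\Phi_1\vee\dots\vee\Phi_m$ with the same budget $k$ and its own coordinate in $\Omega$. It is heard by a $\mu_i$-fraction of the copies in $g_i$, including the whole inner layer. Supply the estimate $\tilde P_i=\mu_i$.

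A copy hears at most $m+2\le2m$ types, so (2) still holds for the types heard in any one group. Every copy that hears auxiliary type $i$ also hears private type $i$. Hence (3) holds when the auxiliary share is counted in $s_i$. A revealing set still proves that one of the formulas is satisfiable.

It remains to check Claim A.1 and the promise on the estimates. Suppose that only $\Phi_j$ is satisfiable, and let $i\ne j$ be a constrained group. The auxiliary type gives $P_i\ge\mu_i$.

For the reverse inequality, let $s$ be the total share of auxiliary type $i$ and shared type $j$. Together they cover at most a $\mu_is$-fraction of $g_i$. Thus $1-f_i\ge\Pi(1-\mu_is)$, where $\Pi$ is the product over the remaining types heard in $g_i$. These types all come from unsatisfiable formulas, so the calculation in Claim A.1 gives $P_i\le\mu_i$.

Therefore $\tilde P_i=P_i$ for $i\ne j$. If $j\ge2$, then $P_j=1$ and $\kappa_j\le\tilde P_j\le1$. The promise holds, and the set $O$ of Claim A.1 is feasible as before. The discarding argument now applies unchanged. ∎
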